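# Technical Note: The Expectation-Maximization Algorithm for the Markov Chain Choice Model Converges without Parameter Lower Bounds on Rich, Generic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expectation-maximization algorithm of Şimşek and Topaloglu for the Markov chain choice model. The existing guarantee imposes a positive lower bound on every parameter and leaves open whether the iterates converge. We remove the lower bound for fully supported data, in which the full assortment has been offered and every product in every offer set has been bought from that set. Suppose also that the offer sets identify the model, as they do when they are closed under taking supersets, and that the purchase counts avoid finitely many hyperplanes. We prove that the whole sequence of iterates then converges from every positive starting point, and that the limit is first-order stationary over the closure of the model. This holds even when the fitted chain degenerates and the expected length of a customer's path diverges. Such degeneration occurs on an open set of data. For these data, with $n\ge3$ products, the optimality gap is at least a constant divided by the $(n-3)$-fold iterated logarithm of the iteration count.

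## 1 Introduction

Assortment and pricing decisions depend on how customers substitute for products that they cannot buy. The Markov chain choice model describes substitution as a random walk over the products that ends at the first available one. A seller observes only where each walk ends, which makes the expectation-maximization (EM) algorithm a natural way to fit the model.

Şimşek and Topaloglu (2018) derive this algorithm. Their Theorem 1 concerns a variant that keeps all parameters above some $\epsilon>0$. It states that the likelihood is monotone and that all limit points are stationary for the constrained problem. The authors note that there could be several limit points, and that they have no convergence result for $\epsilon=0$, the version used in their experiments.

In this paper, we analyze the version with $\epsilon=0$. The main difficulty is that a group of products can come to pass customers among themselves with probability tending to one. The limiting matrix then does not determine the choice probabilities, and the effective step sizes inside the group tend to zero.

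**Main Contributions.** For fully supported data with identifying offer sets and generic purchase counts, we prove that the iterates have a single limit, whatever the positive starting point. We assume nothing about the behavior of the iterates. For all fully supported data, we prove that if the fitted model converges, then its limit is stationary over the closure of the model. Thus, the vanishing step sizes never stop the algorithm at a non-stationary point. Lastly, we exhibit an open set of data on which the chain degenerates and the optimality gap decays no faster than the reciprocal of an iterated logarithm. Unlike the theorem with $\epsilon>0$, our results need assumptions on the data. Under the sampling scheme of the synthetic experiments in Şimşek and Topaloglu (2018), these assumptions hold with probability tending to one as the sample grows.

**Related Literature.** Blanchet et al. (2016) introduce the model, and Gupta and Hsu (2017) study its identifiability. Monotonicity of EM goes back to Dempster et al. (1977), and stationarity of limit points to Wu (1983) and Nettleton (1999). El Housni et al. (2025) prove stationarity of EM limit points for a related choice model, again with bounds on the parameters. Akcay et al. (2026) develop EM algorithms for panel data.

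Convergence of a whole sequence is usually obtained from the Łojasiewicz inequality, as in Absil et al. (2005). Chen and So (2026), Chen et al. (2026) and Salek and Hayashi (2026) extend this approach to entropic updates with limits on the boundary. We use their square-root argument for the non-degenerate case, Theorem 1(b), and claim no novelty for that technique. Their results need an objective that is continuous up to the boundary, which our likelihood in general is not. The slow convergence in Theorem 3 also rules out the polynomial rates that the Łojasiewicz inequality gives.

For the degenerate case, we borrow two other ideas. Our nests are the cycles of metastability theory; see Freidlin and Wentzell (1998) and Olivieri and Scoppola (1995). Locating exceptional data through residues of logarithmic differentials comes from likelihood geometry; see Catanese et al. (2006) and Sattelberger and van der Veer (2021).

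**Outline.** Sections 2 and 3 set up the model, its likelihood and its closure. Section 4 states the algorithm and our results, and Section 5 lists open questions. The proofs of the theorems are in the appendices.

## 2 Markov Chain Choice Model

The products are $N=\{1,\dots,n\}$. A parameter $\theta=(\lambda,\rho)$ consists of an initial distribution and a stochastic matrix on $N$, and $\Omega$ is the set of all parameters. We call $\theta$ *positive* if all of its entries are. We describe an offer set by its complement $U\ne N$, the set of unavailable products. A customer runs the chain and buys the first product that she visits outside $U$. A no-purchase option is a product that is never unavailable.

For positive $\theta$ and $A\subsetneq N$, start the chain at $b$ and stop it as soon as it is outside $A$. Let $H_A(b,k)$ be the probability that it stops at $k$, and let $G_A(b,i)$ be its expected number of visits to $i$ before stopping. Thus, $G_A(b,i)=0$ unless $b,i\in A$, and on $A$ we have $G_A=(I-\rho_A)^{-1}$, where $\rho_A$ is the principal submatrix. We write $G_A(i)=G_A(i,i)$. The expected visit counts and the purchase probabilities are
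$$\Theta_i(U)=\sum_b\lambda_bG_U(b,i)\quad(i\in U),\qquad p_{U,k}=\sum_b\lambda_bH_U(b,k)\quad(k\notin U).\tag{1}$$

## 3 Likelihood Function and Closure of the Model

Let $\mathcal U$ be the family of unavailable sets in the data. Let $w_{U,k}$ be the number of customers who faced $U$ and bought $k$, and let $\tau=\sum w_{U,k}$. We allow real-valued counts. The log-likelihood is
$$L=\sum_{U\in\mathcal U}\sum_{k\notin U}w_{U,k}\log p_{U,k}.$$
The data are **fully supported** if $\varnothing\in\mathcal U$ and $w_{U,k}>0$ for all $U\in\mathcal U$ and $k\notin U$.

We call $\theta\in\Omega$ **proper** if $\lambda>0$ and $I-\rho_U$ is invertible for every nonempty $U\in\mathcal U$. The function $L$ is analytic near such a point. Let $\Phi$ be the set of proper parameters at which the derivative of $L$ toward every point of $\Omega$ is non-positive. This is the stationary set of Şimşek and Topaloglu (2018) with $\epsilon=0$.

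An improper limit loses information. Suppose that products 1 and 2 send customers to each other with probability $1-t$, and let $t\to0$. The limiting matrix does not record where the remaining mass went, although that decides the purchase when $U=\{1,2\}$.

To retain this information, let $\mathcal A$ be the family of nonempty subsets of members of $\mathcal U$, and define the **profile**
$$z(\theta)=\big(\lambda,(H_A)_{A\in\mathcal A}\big).$$
Let $Z$ be the set of all limits of profiles of positive parameters in which $\lambda$ remains positive. By (1), $p$ and $L$ are continuous on $Z$. We call $z^*\in Z$ **stationary** if
$$L(z)\le L(z^*)+o(\|z-z^*\|)\qquad\text{as }z\to z^*\text{ in }Z.$$
The profile is smooth at a proper $\theta$, so stationarity of $z(\theta)$ implies $\theta\in\Phi$.

The family $\mathcal U$ is **identifying** if $z\mapsto p$ is one-to-one on $Z$. Every family closed under taking subsets is identifying. Indeed, $\lambda_k=p_{\varnothing,k}$, and the Markov property gives
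$$H_U(i,k)=\big(p_{U,k}-p_{U\setminus i,k}\big)/p_{U\setminus i,i}\qquad(i\in U,\ k\notin U),\tag{2}$$
as in Lemma 1 of Gupta and Hsu (2017). An example is the family of all patterns with at most a given number of stock-outs.

## 4 Expectation-Maximization Algorithm

### 4.1 Overview of the Algorithm

Define
$$h_U(j)=\sum_{k\notin U}H_U(j,k)\frac{w_{U,k}}{p_{U,k}},\qquad C_i=\sum_{U\ni i}\Theta_i(U)h_U(i).$$
After grouping identical observations, one iteration of the algorithm of Şimşek and Topaloglu (2018), without lower bounds, is
$$\lambda'_j=\frac{\lambda_j}{\tau}\sum_Uh_U(j),\qquad \rho'_{ij}=\frac{\rho_{ij}}{C_i}\sum_{U\ni i}\Theta_i(U)h_U(j).\tag{3}$$
Rows of products that are never unavailable play no role, and we keep them fixed. For fully supported data, (3) preserves positivity.

### 4.2 Convergence of the Algorithm

The next theorem is our main result. Its proof is in Appendices A, B and C.

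**Theorem 1** *For every family $\mathcal U$, there is a finite union $\mathcal E$ of hyperplanes through the origin, with integer normals, that has the following property. Assume that the data are fully supported. Let $\{\theta^\ell\}$ be generated by (3) from any positive $\theta^1$, and let $z^\ell=z(\theta^\ell)$. Then $L(\theta^\ell)$ is non-decreasing, and:*

*(a) If $\mathcal U$ is identifying and $w\notin\mathcal E$, then $z^\ell$ converges. In place of $\mathcal U$ being identifying, it is enough that $p$ is one-to-one on a neighborhood in $Z$ of one limit point of $\{z^\ell\}$.*

*(b) Without either assumption in (a), if $\{\theta^\ell\}$ has a proper limit point, then $z^\ell$ converges.*

*(c) Whenever $z^\ell$ converges, its limit is stationary and $\theta^\ell$ converges as well. If the limit of $\theta^\ell$ is proper, then it belongs to $\Phi$.*

The set $\mathcal E$ does not depend on the starting point, and random data tend to avoid it.

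**Corollary 2** *Let $\mathcal U$ be closed under taking subsets. Draw $\tau$ independent pairs $(U,k)$ from any fixed distribution whose support is $\{(U,k):U\in\mathcal U,\ k\notin U\}$. With probability $1-O(\tau^{-1/2})$, the iterates converge from every positive starting point, and the limiting profile is stationary.*

*Proof.* The probability that some count is zero is exponentially small. For a nonzero vector $u$, the quantity $\langle u,w\rangle$ is a sum of $\tau$ independent copies of a bounded variable that is not identically zero. If this variable is constant, then the sum never vanishes. Otherwise, it vanishes with probability $O(\tau^{-1/2})$ by the Berry–Esseen theorem. □

The customers in this corollary need not follow a Markov chain choice model.

### 4.3 Speed of Convergence

Our second theorem shows that improper limits are not exceptional, so part (b) of Theorem 1 cannot replace part (a). Write $\log_{(m)}$ for the $m$-fold iterated logarithm, with $\log_{(0)}\ell=\ell$. The proof is in Appendix D.

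**Theorem 3** *Let $n\ge3$, and let $\mathcal U$ consist of all subsets of $\{1,\dots,n-1\}$. There is a nonempty open cone of fully supported counts $w$, each of which has the following property for some $\zeta>0$. Every run from a positive starting point whose log-likelihood eventually exceeds $\sup_ZL-\zeta$ converges to an improper parameter. For some $c>0$ and all large $\ell$, such a run satisfies*
$$\lim_{m\to\infty}L(\theta^m)-L(\theta^\ell)\ \ge\ \frac{c}{\log_{(n-3)}\ell}.$$
*Consequently, $\sup_ZL-L(\theta^\ell)$ obeys such a lower bound for every positive starting point.*

## 5 Conclusions and Research Directions

On fully supported, identifying and generic data, the EM algorithm needs no parameter bounds to converge to a single stationary limit, although it can be extremely slow. Our stationarity is of first order and does not imply local or global optimality. We have not treated data that are not fully supported. For non-identifying offer sets or counts in $\mathcal E$, convergence remains open in general when every limit point is improper. We also do not know whether any exceptional counts really have to be excluded.

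## A Appendix: Estimates for One Iteration

The data are fully supported throughout, and $\Delta$ denotes the change under one application of (3). The usual EM inequality, which is Jensen's inequality over the hidden paths, reads
$$\Delta L\ge\tau\,\mathrm{KL}(\lambda'\|\lambda)+\sum_iC_i\,\mathrm{KL}(\rho'_i\|\rho_i).\tag{4}$$
Hence $L(\theta^\ell)$ is non-decreasing, and $\sum_\ell\Delta L<\infty$ because $L\le0$. Since $w_{\varnothing,k}\log\lambda_k^\ell\ge L(\theta^1)$, the entries of $\lambda^\ell$ are bounded away from zero.

From now on, $\theta$ is positive and $\lambda$ is bounded away from zero. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on this bound, the data, the run and any fixed profile under discussion. They do not depend on $\theta$ or $\ell$. Put
$$\Gamma_{ij}=\sum_{U\ni i}\Theta_i(U)\big(h_U(j)-h_U(i)\big),\qquad g_{ij}=\rho_{ij}\Gamma_{ij},\qquad d_j=\sum_Uh_U(j)-\tau.$$
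Moving row $i\in U$ toward the $j$-th unit vector changes $p_{U,k}$ at the rate $\Theta_i(U)(H_U(j,k)-H_U(i,k))$. So $\Gamma_{ij}$ is the corresponding derivative of $L$, and $d_j$ is its analogue for $\lambda$. The update is
$$\Delta\lambda_j=\lambda_jd_j/\tau,\qquad R_{ij}:=\rho'_{ij}/\rho_{ij}=1+\Gamma_{ij}/C_i.$$

For $i\in A\in\mathcal A$, let $e_A(b,i)$ be the probability that the chain started at $b$ is outside $A$ before it visits $i$. It equals zero for $b=i$ and one for $b\notin A$. A function $u$ is *harmonic* on $A$ if $u(i)=\sum_j\rho_{ij}u(j)$ for all $i\in A$. For example, $h_U$ is harmonic on $U$. For such $u$, the Markov property gives
$$G_A(b,i)=\big(1-e_A(b,i)\big)G_A(i),\qquad G_A(i)\sum_j\rho_{ij}e_A(j,i)=1,\qquad |u(b)-u(i)|\le2\|u\|_\infty e_A(b,i).\tag{5}$$
Lastly, define
$$D_A=\det(I-\rho_A),\qquad \delta_A=\max_{b,i\in A}e_A(b,i),\qquad \sigma_A=\max_{i\in A}\frac{G_A(i)}{C_i},\qquad \gamma_A=\sum_{i\in A,\,j\notin A}g_{ij}.$$
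By Cramer's rule, $G_A(i)=D_{A\setminus i}/D_A$, with $D_\varnothing=1$. The number $\sigma_A$ is non-decreasing in $A$, and the next lemma shows that it acts as a step size for $H_A$.

**Lemma 4** *For $A\in\mathcal A$, we have $\sigma_A\lesssim1$, $\|g\|\lesssim1$ and*
$$\Delta L\gtrsim\|\Delta\lambda\|^2+\sum_{i,j}\rho_{ij}\Gamma_{ij}^2/C_i,\tag{6}$$
$$\|\Delta H_A\|+|\Delta\log D_A|\lesssim\min\big\{\sigma_A\|g\|,\sqrt{\Delta L}\big\},\tag{7}$$
$$\Delta\log D_A=\sum_{i\in A}\frac{G_A(i)}{C_i}\sum_je_A(j,i)g_{ij}+O(\Delta L).\tag{8}$$

*Proof.* Since $p_{U,k}\ge\lambda_k$, we have $h_U\asymp1$, and hence $R_{ij}\asymp1$. Now (6) follows from (4), because $x\log x-x+1\gtrsim(x-1)^2$ for bounded $x\ge0$. Next, $\lambda_iG_U(i)\le\Theta_i(U)\le G_U(i)$. The lower bound, for some $U\supseteq A$, gives $\sigma_A\lesssim1$. The upper bound and (5) give $\|g\|\lesssim1$.

A *forest* on $A$ is a map $f:A\to N$ whose iteration leads every point out of $A$. Its weight is $\prod_{i\in A}\rho_{i,f(i)}$. Let $\nu_A$ be the distribution proportional to these weights. The matrix-tree theorem (Chaiken 1982) states that $D_A$ is the total weight, and that $H_A(b,k)$ is the $\nu_A$-probability that $f$ leads $b$ out of $A$ at $k$. In particular, $D_A\le1$. Restricting $f$ to $A\setminus i$ shows that $\nu_A(f(i)=j)\le\rho_{ij}G_A(i)$. Writing $X_i=R_{i,f(i)}-1$, we obtain
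$$\mathbb E\sum_{i\in A}|X_i|\lesssim\sigma_A\|g\|,\qquad \mathbb E\sum_{i\in A}X_i^2\lesssim\Delta L.$$
One iteration multiplies the weight of $f$ by $W=\prod_i(1+X_i)\asymp1$, and $|W-1|\lesssim\sum_i|X_i|$. This proves (7).

Also, $\Delta\log D_A=\log\mathbb EW=\mathbb E\sum_iX_i+O(\Delta L)$. The linear term is the derivative of $\log D_A$ along $\Delta\rho$. By Jacobi's formula, it equals $-\sum_{i,j\in A}G_A(j,i)\Delta\rho_{ij}$. Using (5), $\sum_j\Delta\rho_{ij}=0$ and $\Delta\rho_{ij}=g_{ij}/C_i$, we get (8). □

A *sojourn* in $B$ is a maximal run of consecutive visits to $B$. For a customer facing $U\supseteq B$, let $E_{B,b}(U)$ be the expected number of sojourns in $B$ that start at $b$, and let $E_B(U)=\sum_bE_{B,b}(U)$. For $i\in B$,
$$\Theta_i(U)=\sum_{b\in B}E_{B,b}(U)G_B(b,i),\qquad (1-\delta_B)E_B(U)\le\frac{\Theta_i(U)}{G_B(i)}\le E_B(U).\tag{9}$$
The next lemma shows that an almost closed set can close further only slowly.

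**Lemma 5** *Let $B\in\mathcal A$, with $\delta_B$ sufficiently small.*

*(a) For $V\in\mathcal A$, $i\in V\cap B$ and $b\in B$, we have $G_V(i)e_V(b,i)\le3\delta_BG_B(i)$. In particular, $G_V(i)\le3\delta_BG_B(i)$ if $V\not\supseteq B$, and $D_B\le3\delta_B$ if $|B|\ge2$.*

*(b) Let $u$ be harmonic on $U\in\mathcal U$, with $\|u\|_\infty\lesssim1$. If $U\supseteq B$, then $E_B(U)|u(b)-u(i)|\lesssim\delta_B$ for $b,i\in B$. For any $U$,*
$$\sum_{i\in B\cap U,\,j\notin B}\Theta_i(U)\rho_{ij}\big(u(j)-u(i)\big)=O(\delta_B).$$
*In particular, $|\gamma_B|\lesssim\delta_B$.*

*(c) We have $1/\sigma_B\asymp\sum_{U\supseteq B}E_B(U)$ and $G_B(i)/C_i=\sigma_B(1+O(\delta_B))$ for $i\in B$. Moreover,*
$$\Delta\log D_B=\sigma_B\big(\gamma_B+O(\delta_B\|g\|)\big)+O(\Delta L).\tag{10}$$

*Proof.* (a) Assume $b\ne i$ and $\delta_B\le1/2$. Run the chain from $i$ until it returns to $i$, reaches $b$ or leaves $B$. Let $\alpha$ and $\alpha'$ be the probabilities of the last two outcomes. Since $\alpha'/(\alpha+\alpha')=e_B(i,b)\le\delta_B$, we have
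$$1/G_B(i)=\alpha'+\alpha\,e_B(b,i)\le3\alpha\delta_B.$$
Also, $1/G_V(i)\ge\alpha\,e_V(b,i)$, which gives the inequality. For the special cases, take $b\notin V$, and then take $V=\{i\}$ and use $D_B\le1/G_B(i)$.

(b) If $U\not\supseteq B$, then (a) and (5) give $\Theta_i(U)\sum_{j\notin B}\rho_{ij}\le3\delta_B$, which suffices. If $U\supseteq B$, then (9) gives $E_B(U)\le2G_U(i)/G_B(i)$, so (a) and (5) give the first claim. The displayed sum adds, over all sojourns, $u$ at the exit point minus $u$ at the last point in $B$. By harmonicity, we may replace the exit point with the starting point of the sojourn. The first claim then bounds the sum.

(c) Fix $r\in B$, and let $M=\sum_{U\supseteq B}E_B(U)h_U(r)$. We have $M\gtrsim1$ because $E_B(U)\ge\lambda_r$. By (a), (b) and (9), $C_i/G_B(i)=M(1+O(\delta_B))$. This gives the first two claims, and substituting into (8) gives (10). □

## B Appendix: Nests

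For distinct $b,i\in A$, we have $e_A(b,i)=1-H_{A\setminus i}(b,i)$. Thus, $\delta_A$ is a continuous function on $Z$, and so are $h_U$ and $d_j$.

Fix $z^*\in Z$. We call $A\in\mathcal A$ a **nest** of $z^*$ if $\delta_A(z^*)=0$. Every singleton in $\mathcal A$ is a nest. For a nest $A$, (5) shows that $H_A(b,\cdot)$ at $z^*$ is the same for all $b\in A$. We denote this distribution by $\mu_A$.

**Lemma 6** *(a) Two nests are either disjoint, or one contains the other.*

*(b) For $V\in\mathcal A$, let the reduced chain on $V$ move from $b\in V$ according to $\mu_A$, where $A$ is the maximal nest in $V$ that contains $b$. This chain leaves $V$ with probability one.*

*(c) Let $B$ be a nest with $|B|\ge2$, and call the maximal nests strictly inside $B$ its children. The children partition $B$, and the matrix $(\mu_A(A'))$ indexed by them is stochastic and irreducible.*

*Proof.* (a) Suppose that $i\in A\cap B$, $a\in A\setminus B$ and $b\in B\setminus A$. The chain started at $i$ cannot both reach $a$ before leaving $A$ and reach $b$ before leaving $B$. So $e_A(i,a)+e_B(i,b)\ge1$, and $A$ and $B$ are not both nests.

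For the other parts, consider disjoint nests whose union $B'$ is in $\mathcal A$ and whose matrix $(\mu_A(A'))$ is stochastic and irreducible. We claim that $B'$ is a nest. Fix $i\in B'$ and put $u(b)=e_{B'}(b,i)$ at $z^*$. This function vanishes on the member that contains $i$. On every other member $A$, the Markov property and continuity give $u(b)=\sum_j\mu_A(j)u(j)$. Irreducibility forces $u=0$ on $B'$, which proves the claim.

Since $\mu_A(A)=0$, a closed irreducible class of nests has at least two members. In (b), such a class would contradict maximality. In (c), the chain visits all of $B$ before leaving it, so $\mu_A(B)=1$ for each child $A$. By maximality, any closed irreducible class of children has union $B$. □

For a nest $A$, let $A^+$ be the smallest nest strictly containing it, or $N$ if there is none. Then $\mu_A$ is supported on $A^+\setminus A$. Let $\mathcal U_A$ consist of those $U\in\mathcal U$ in which $A$ is a maximal nest, that is, $U\supseteq A$ and $U\not\supseteq A^+$.

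Let $T_b(U)$ be the expected number of visits to $b$ by the reduced chain on $U$, started from $\lambda^*$. For $b\in A$ and $j\notin A$, define at $z^*$
$$\beta_A(b,j)=\sum_{U\in\mathcal U_A}T_b(U)\big(h_U(j)-h_U(b)\big),\qquad d_A(j)=\sum_{b\in A}\beta_A(b,j).$$
By harmonicity, $\sum_j\mu_A(j)\beta_A(b,j)=0$. We call $A$ **balanced** if $\mu_A(j)d_A(j)=0$ for all $j\notin A$.

Observe a customer facing $U$ only at her arrival and at her successive exits from the maximal nests in $U$. We see a Markov chain with transition probabilities $H_A(b,j)$, which tends to the reduced chain as $z\to z^*$. Lemma 6(b) therefore has two consequences. First, $E_{A,b}(U)\to T_b(U)$ for $U\in\mathcal U_A$. Second, near $z^*$, the vector $p$ is a rational function without poles of $\lambda$ and these transition probabilities. Differentiating as in Appendix A, we get
$$L(z)-L(z^*)=\sum_j\lambda_jd_j(z^*)+\sum_{A\text{ nest}}\ \sum_{b\in A,\,j\notin A}H_A(b,j)\beta_A(b,j)+O(\|z-z^*\|^2),\tag{11}$$
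where we use that both sums vanish at $z=z^*$.

In the rest of this appendix, limits are taken over positive $\theta$ with $z(\theta)\to z^*$. Let $A$ be a nest with $B=A^+\ne N$, and fix $i\in A$. A *tour* starts at $i$ and ends at the first return to $i$ after leaving $A$. Let $q_j$ be the probability that a tour visits $j$ no later than its first exit from $B$, if it has one. For $V\in\mathcal A$ with $V\supseteq B$, put $K_V=G_V(i)/G_A(i)$.

**Lemma 7** *We have $q_j\ge H_A(i,j)$ for $j\notin A$, and $q_j\gtrsim1$ for $j\in B$. For all $j\in N$ and $k\notin V$,*
$$q_jK_V\,|H_V(j,k)-H_V(i,k)|\le H_V(i,k).\tag{12}$$
*Furthermore, $1/K_B\asymp\delta_B$ and $\sigma_A\asymp\sigma_B\delta_B$.*

*Proof.* The first bound is immediate. For $j\in B$, Lemma 6(c) gives a path of distinct children from $A$ to the child containing $j$. The tour follows this path with probability $\gtrsim1$, and then visits $j$ inside that child with probability tending to one.

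A tour makes $G_A(i)$ visits to $i$ on average, all before it leaves $A$. Hence $K_V$ is the expected number of tours begun before leaving $V$, and a tour leaves $V$ with probability $1/K_V$. Let $x_k$ be the probability that the chain started at $j$ leaves $V$ at $k$ before visiting $i$. Then $q_jK_Vx_k\le H_V(i,k)$, and summing over $k$ gives $q_jK_Ve_V(j,i)\le1$. Since
$$H_V(j,k)-H_V(i,k)=x_k-e_V(j,i)H_V(i,k),$$
we obtain (12).

For $j\in B$, the same bound gives $e_B(j,i)\lesssim1/K_B$. Conditioning on the first tour gives $e_B(i,j)\le1/K_B+(1-q_j)e_B(i,j)$, so $e_B(i,j)\lesssim1/K_B$. As $e_B(j,j')\le e_B(j,i)+e_B(i,j')$, we get $\delta_B\lesssim1/K_B$. Conversely, Lemma 5(a) with $V=A$ gives $1/K_B\le3\delta_B$. The last claim follows from Lemma 5(c). □

A customer facing $U\supseteq A^+$ makes an unbounded number of sojourns in $A$. The next lemma shows that the contributions of these customers cancel when the larger nests are balanced.

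**Lemma 8** *Let $A$ be a nest such that all nests strictly containing it are balanced. Let $b,i\in A$ and $j\notin A$.*

*(a) If $A^+\ne N$, then $q_j\sum_{U\supseteq A^+}E_{A,b}(U)\big(h_U(j)-h_U(i)\big)\to0$.*

*(b) The sets $U\not\supseteq A^+$ contribute $G_A(i)(d_A(j)+o(1))$ to $\Gamma_{ij}$.*

*(c) If $j\in A^+$, then $\Gamma_{ij}/G_A(i)\to d_A(j)$.*

*If all nests of $z^*$ are balanced, then $g\to0$.*

*Proof.* (a) Group the sets $U$ according to the nest $V\supseteq A^+$ for which $U\in\mathcal U_V$. Let $tK_V$ be the expected number of new sojourns in $A$ that start at $b$, for the chain run from $i$ until it leaves $V$. The number $t$ does not depend on $U$. Each sojourn in $A$ visits $i$ with probability at least $1/2$, so $t\le2$.

For the same reason, a sojourn in $V$ begins at most two sojourns in $A$ on average before it first visits $i$. It visits $i$ with probability tending to one, and $K_V\to\infty$. Therefore,
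$$E_{A,b}(U)=K_V\Big(t\sum_{v\in V}T_v(U)+o(1)\Big).$$
Put $\xi_k=q_jK_V(H_V(j,k)-H_V(i,k))$ for $k\notin V$. These numbers sum to zero, and $|\xi_k|\le H_V(i,k)$ by (12). Since $h_U$ is harmonic on $V$, the group contributes $t\sum_k\xi_kd_V(k)+o(1)$. This tends to zero because $H_V(i,k)d_V(k)\to\mu_V(k)d_V(k)=0$.

(b) The sets $U\not\supseteq A$ contribute $O(\delta_AG_A(i))$ by Lemma 5(a). The other sets form $\mathcal U_A$, and for them we use (9) and $E_{A,b}(U)\to T_b(U)$.

(c) This follows from (b), together with (a), (9) and $q_j\gtrsim1$ when $A^+\neq N$.

Finally, $g_{ii}=0$. For $j\ne i$, let $A$ be the largest nest containing $i$ but not $j$. Then $|g_{ij}|\le H_A(i,j)|\Gamma_{ij}|/G_A(i)$, which tends to $\mu_A(j)|d_A(j)|=0$ by (c). □

To handle directions that dissolve a nest, we need one more order of accuracy. Choose a point $r_A$ in each nest $A$. For a nest $B$ with $|B|\ge2$, write $r=r_B$, and let $A(i)$ be the child containing $i\in B$. For $i\in B$ and $j\notin B$, put
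$$\kappa=\kappa_B=\frac{G_{A(r)}(r)}{G_B(r)}\asymp\delta_B,\qquad y_{ij}=G_B(r,i)\rho_{ij},\qquad m_j=\sum_{i\in B}y_{ij}=H_B(r,j).$$

**Lemma 9** *Assume that all nests of $z^*$ are balanced. For $b,i\in B$, there are constants $a_i$ and $a_{bi}$, depending only on $z^*$, $B$ and $r$, such that*
$$\frac{G_{A(i)}(i)}{G_B(r,i)}=\kappa\,(a_i+o(1)),\qquad \frac{G_{B\setminus r}(b,i)}{G_B(r,i)}=\kappa\,(a_{bi}+o(1)).\tag{13}$$
*Put $c_{ij}=a_id_{A(i)}(j)+\sum_{b\in B}a_{bi}\beta_B(b,j)$. There are numbers $s_j=s_j(\theta)$, $j\notin B$, with $\sum_jm_js_j=0$ and $m_js_j\to0$, such that*
$$m_j\Big(\frac{\Gamma_{ij}}{G_B(r,i)}-s_j-\kappa c_{ij}\Big)=o(\kappa)\qquad(i\in B,\ j\notin B).\tag{14}$$

*Proof.* We first show that $G_{B\setminus r}(b,i)/G_{A(i)}(i)$ converges. If $A(i)=A(r)$, then it tends to zero by Lemma 5(a). Otherwise, $A(i)$ is a maximal nest in $B\setminus r$, and the limit is the expected number of visits to $A(i)$ by the reduced chain on $B\setminus r$ started at $b$. Counting the visits to $i$ over tours from $r$, we have
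$$\kappa\,G_B(r,i)=G_{A(r)}(r,i)+\sum_{b\notin A(r)}H_{A(r)}(r,b)\,G_{B\setminus r}(b,i).$$
So $\kappa G_B(r,i)/G_{A(i)}(i)$ converges, and its limit is positive by Lemma 7. This proves (13).

For $b\in B$ and $j\in N$, define
$$\tilde\beta(b,j)=\sum_{U\supseteq B}E_{B,b}(U)\big(h_U(j)-h_U(r)\big),\qquad s_j=\sum_{b\in B}\big(1-e_B(b,r)\big)\tilde\beta(b,j).$$
For $j\notin B$, the sets in $\mathcal U_B$ contribute $\beta_B(b,j)+o(1)$ to $\tilde\beta(b,j)$. Applying Lemma 8(a) to $B$ and $r$ for the remaining sets, with $q_j\ge m_j$, we get
$$m_j\big(\tilde\beta(b,j)-\beta_B(b,j)\big)\to0.$$
Hence $m_js_j\to\mu_B(j)d_B(j)=0$. The function $s$ is harmonic on $B$ and vanishes at $r$, so $\sum_{j\notin B}m_js_j=0$.

For $i\in B$, Lemma 5(b) gives $\tilde\beta(b,i)=O(\kappa)$. Applying (12) to tours from $r$ gives $|H_B(i,k)-m_k|\lesssim\kappa m_k$, and so
$$s_i=\sum_{k\notin B}\big(H_B(i,k)-m_k\big)s_k=o(\kappa).$$
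Splitting at the first visit to $r$, we have
$$G_B(b,i)=\big(1-e_B(b,r)\big)G_B(r,i)+G_{B\setminus r}(b,i).\tag{15}$$
By (9) and (15), the sets $U\supseteq B$ contribute
$$G_B(r,i)(s_j-s_i)+\sum_{b\in B}G_{B\setminus r}(b,i)\big(\tilde\beta(b,j)-\tilde\beta(b,i)\big)$$
to $\Gamma_{ij}$. By Lemma 8(b), the other sets contribute $G_{A(i)}(i)(d_{A(i)}(j)+o(1))$. Multiplying by $m_j/G_B(r,i)$ and using (13) gives (14). □

## C Appendix: Proof of Theorem 1

### C.1 Convergence for Generic Counts

Fix families $\mathcal P\subseteq\mathcal H\subseteq\mathcal A$ and vectors $(v_A)_{A\in\mathcal P}$. Let $Y$ be the set of $z\in Z$ at which the nests are exactly $\mathcal H$, all $d_j$ vanish, all nests outside $\mathcal P$ are balanced, and $\mu_A=v_A$ for $A\in\mathcal P$.

We use two facts from Chapter 2 of Bochnak et al. (1998). Sets defined by first-order formulas over the reals are semialgebraic. Every semialgebraic set is a finite union of cells, each the image of a point or an open cube under an analytic semialgebraic diffeomorphism.

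**Lemma 10** *There is a finite union $\mathcal E$ of hyperplanes through the origin, with integer normals, such that $p(Y)$ is finite for all positive $w\notin\mathcal E$ and all choices of $\mathcal H$, $\mathcal P$ and $(v_A)$.*

*Proof.* The set $Y$ is semialgebraic jointly in $z$, $w$ and $(v_A)$. The set $p(Y)$ is infinite exactly when one of its coordinate projections contains an interval. Thus, the set $\mathcal W$ of positive $w$ for which some $p(Y)$ is infinite is semialgebraic.

Let $w\in\mathcal W$. Some $Y$ then contains an analytic semialgebraic curve, defined on an open interval, along which $p$ is not constant. By (11), the derivative of $L$ along this curve is $\sum_{A\notin\mathcal P}\sum_jd_A(j)\dot\mu_A(j)$. If $\mu_A(j)>0$, then $d_A(j)=0$. If $\mu_A(j)=0$, then $\dot\mu_A(j)=0$ by non-negativity. Therefore,
$$\sum_{U,k}w_{U,k}\,\frac{\mathrm dp_{U,k}}{p_{U,k}}=0$$
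along the curve.

The functions $p_{U,k}$ are algebraic in the curve parameter. They extend to meromorphic functions on a compact connected Riemann surface, where the identity continues to hold. A nonconstant one has a zero $x$ on this surface. Taking residues at $x$ gives the nontrivial integer relation $\sum w_{U,k}\operatorname{ord}_x(p_{U,k})=0$.

So $\mathcal W$ is covered by countably many hyperplanes with integer normals. By Baire's theorem and analyticity, each of its finitely many cells lies in one of them. □

*Proof of Theorem 1(a).* Let $\Lambda\subseteq Z$ be the set of limit points of $\{z^\ell\}$. By (6) and (7), $\Delta z^\ell\to0$. In particular, all $d_j$ vanish on $\Lambda$.

Let $O$ be a nonempty relatively open subset of $\Lambda$ on which $p$ is one-to-one. Among the points of $O$ with the fewest nests, choose $z^*$ with the most unbalanced nests. Let $\mathcal H$ be its nests and $\mathcal P$ its unbalanced nests. Not being a nest is an open condition. Among profiles with the same nests, being unbalanced is also an open condition. Hence all points of $\Lambda$ near $z^*$ have the same $\mathcal H$ and $\mathcal P$.

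We claim that every iterate close enough to $z^*$ satisfies
$$\|\Delta H_A\|\lesssim\Delta L\qquad(A\in\mathcal P).\tag{16}$$
Let $V$ be the largest member of $\mathcal P$ containing $A$, and choose $j$ with $\mu_V(j)d_V(j)\ne0$. By Lemma 8(c), $|\Gamma_{ij}|\gtrsim G_V(i)$ for all $i\in V$. For $b\in V$, we have $\sum_{i\in V}G_V(i)\rho_{ij}\ge H_V(b,j)\gtrsim1$, so some $i\in V$ has $G_V(i)\rho_{ij}\gtrsim1$. By (6), Lemma 5(c) and (7),
$$\Delta L\gtrsim G_V(i)/C_i\gtrsim\sigma_V\ge\sigma_A\gtrsim\|\Delta H_A\|,$$
which proves (16).

Suppose that $z^\ell$ does not converge to $z^*$, and fix any small enough $s>0$. Take $\ell_m\to\infty$ with $z^{\ell_m}\to z^*$. Let $\ell'_m$ be the first later iteration at distance at least $s$ from $z^*$. Since the steps vanish, a subsequence of $z^{\ell'_m}$ converges to a point $z_s\in O$ at distance exactly $s$.

Summing (16) from $\ell_m$ to $\ell'_m-1$ shows that $z_s$ and $z^*$ have the same $\mu_A$ for all $A\in\mathcal P$. Thus, the infinitely many points $z_s$ lie in a single set $Y$ and have distinct images under $p$. This contradicts Lemma 10. □

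### C.2 Convergence at a Proper Limit Point

*Proof of Theorem 1(b).* Let $\theta^*$ be a proper limit point, and let $L^*=L(\theta^*)=\lim L(\theta^\ell)$. Near $\theta^*$, we have $C_i\asymp1$. In the coordinates $x=\sqrt\theta$, the function $L$ is locally analytic on a product of spheres. Its gradient there has components $2\sqrt{\lambda_j}\,d_j$ and $2\sqrt{\rho_{ij}}\,\Gamma_{ij}$. The update and (6) give $\|\Delta x\|\lesssim\|\operatorname{grad}L\|$ and $\Delta L\gtrsim\|\operatorname{grad}L\|^2$.

The Łojasiewicz inequality states that $\|\operatorname{grad}L\|\gtrsim|L^*-L|^a$ near $\sqrt{\theta^*}$, for some $a\in(0,1)$. An iterate with $L=L^*$ is a fixed point by (6). Every other iterate in this neighborhood satisfies
$$\|\Delta x\|\lesssim\Delta L/(L^*-L)^a\lesssim-\Delta\big[(L^*-L)^{1-a}\big].$$
The right side telescopes. Once an iterate is close enough to $\theta^*$, the sequence therefore stays in the neighborhood and has finite length. Hence $\theta^\ell\to\theta^*$ and $z^\ell\to z(\theta^*)$. □

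### C.3 Stationarity of the Limit

*Proof of Theorem 1(c).* Let $z^\ell\to z^*$. Since $\Gamma_{ii}=0$, the entries $\rho_{ii}$ never change. For $j\ne i$, we have $\rho_{ij}=(1-\rho_{ii})H_{\{i\}}(i,j)$ in every updated row, so $\theta^\ell$ converges. The claim about $\Phi$ follows from stationarity, as noted in Section 3. We prove stationarity in four steps.

**Step 1.** *Every nest $A$ of $z^*$ satisfies $\sum_\ell\sigma_A=\infty$.* If $A^+=N$, then $E_A(U)$ is bounded for all $U\supseteq A$, so $\sigma_A\gtrsim1$ by Lemma 5(c). Otherwise, let $B=A^+$. Lemmas 5 and 7 give
$$|\Delta\log D_B|\lesssim\sigma_B\delta_B+\Delta L\lesssim\sigma_A+\Delta L.$$
Since $D_B\le3\delta_B\to0$ and $\sum_\ell\Delta L<\infty$, the claim follows.

**Step 2.** *At $z^*$, we have $d_j\le0$ for all $j$, and $d_A(j)\le0$ for all nests $A$ and all $j\in A^+\setminus A$.* If $d_j>0$, then $\lambda_j^\ell$ eventually grows geometrically, which is impossible.

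We treat the nests from larger to smaller, so we may assume that those strictly containing $A$ are balanced. Suppose that $d_A(j)>0$, and take $i\in A$. By Lemmas 8(c) and 5(c), we eventually have $R_{ij}-1\gtrsim\sigma_A$. Step 1 then gives $\rho_{ij}^\ell\to\infty$, which is impossible. Since $\sum_j\mu_A(j)d_A(j)=0$, the nest $A$ is also balanced, which completes the induction. By Lemma 8, it follows that $g\to0$.

**Step 3.** *Every nest $B$ with $|B|\ge2$ satisfies*
$$\chi_B:=\sum_{j\notin B}\mu_B(j)\max_{i\in B}c_{ij}\le0.$$
Fix $j$ with $\mu_B(j)>0$, so that $s_j\to0$. By (14) and Lemma 5(c), $R_{ij}=1+\sigma_B(s_j+\kappa c_{ij}+o(\kappa))$. Hence, for $i,i'\in B$,
$$\Delta\log(\rho_{ij}/\rho_{i'j})=\sigma_B\kappa\,\big(c_{ij}-c_{i'j}+o(1)\big).$$
Lemma 5(a) gives $\sigma_{B\setminus i}\lesssim\sigma_B\kappa$. So (7) and $g\to0$ give $\Delta\log D_{B\setminus i}=o(\sigma_B\kappa)$. Moreover,
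$$\frac{y_{ij}}{y_{i'j}}=(1+o(1))\,\frac{\rho_{ij}D_{B\setminus i}}{\rho_{i'j}D_{B\setminus i'}},$$
and $\sum_\ell\sigma_B\kappa=\infty$ by Step 1 and Lemma 7. Thus, $y_{ij}\to0$ unless $i$ maximizes $c_{ij}$.

Using (14), $y_{ij}\le m_j$ and $\sum_jm_js_j=0$, we obtain
$$\gamma_B=\kappa\sum_{i\in B,\,j\notin B}y_{ij}c_{ij}+o(\kappa)=\kappa\,(\chi_B+o(1)).$$
If $\chi_B>0$, then (10) shows that $\log D_B$ is bounded below along the run. This contradicts $D_B\to0$.

**Step 4.** *The profile $z^*$ is stationary.* By density, it suffices to consider $z=z(\theta)\to z^*$ with $\theta$ positive and otherwise arbitrary. The first sum in (11) is non-positive by Step 2.

For a nest $A$, multiply (15) by $\rho_{ij}$ and sum over $i$ to expand $H_A(b,j)$. Both $e_A(b,r_A)$ and $\sum_jH_A(r_A,j)\beta_A(b,j)$ are $O(\|z-z^*\|)$. So the term of $A$ in (11) equals
$$\sum_{j\notin A}H_A(r_A,j)d_A(j)+\sum_{b,i\in A,\,j\notin A}G_{A\setminus r_A}(b,i)\rho_{ij}\beta_A(b,j)+O(\|z-z^*\|^2),$$
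where the second sum is zero for a singleton.

In the first sum, the terms with $j\in A^+$ are non-positive by Step 2. In the other terms, we write $H_A(r_A,j)=(1+o(1))\sum_{i\in A}G_A(i)\rho_{ij}$, and we combine them with the second sum of the nest $A^+$. By (13), the result for a nest $B$ is $\kappa_B(\sum_{i,j}y_{ij}c_{ij}+o(1))$. Since $\sum_iy_{ij}\to\mu_B(j)$, we get
$$L(z)-L(z^*)\le\sum_{B\text{ nest},\ |B|\ge2}\kappa_B\big(\chi_B+o(1)\big)+O(\|z-z^*\|^2).$$
As $\chi_B\le0$ and $\kappa_B\asymp\delta_B\lesssim\|z-z^*\|$, the right side is at most $o(\|z-z^*\|)$. □

## D Appendix: Proof of Theorem 3

**Step 1. The data.** Let $B_m=\{1,\dots,m\}$ for $1\le m\le n-1$. Take $\lambda$ uniform and $\rho_{ij}$ proportional to $t^j$. As $t\to0$, the profile converges to a point $z^\circ$ at which every $B_m$ is a nest. In this limit, a customer whose first choice is unavailable buys the available product with the smallest index. Let $p^\circ=p(z^\circ)$.

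For a small $\eta>0$, define
$$\psi_m=\sum_{b,i\in B_m}e_{B_m}(b,i),\qquad \psi=\sum_{m=2}^{n-1}\eta^m\psi_m,\qquad w^\circ_{U,k}=p^\circ_{U,k}\Big(1-\frac{\partial\psi}{\partial p_{U,k}}(p^\circ)\Big).$$
Here we use (2) to regard $\psi$ as a smooth function of the positive vector $p$.

Since $\psi\ge0=\psi(p^\circ)$ on $p(Z)$, we have $-\langle\nabla\psi(p^\circ),p-p^\circ\rangle\lesssim\eta^2\|p-p^\circ\|^2$ on $p(Z)$. Near $p^\circ$, this is Taylor's theorem. Elsewhere, it follows from $\|\nabla\psi(p^\circ)\|\lesssim\eta^2$. We also have $\langle\mathbf 1,p-p^\circ\rangle=0$, and the logarithm is strongly concave on $(0,1]$. Therefore, for small $\eta$ and $w$ near $w^\circ$,
$$L(p)-L(p^\circ)\le-c_1\|p-p^\circ\|^2+c_2\|w-w^\circ\|\qquad(p\in p(Z)),\tag{17}$$
with positive constants $c_1$ and $c_2$ that depend only on $n$.

**Step 2. Closing each $B_m$ raises the likelihood.** Fix $B=B_m$ with $m\ge2$, and let $z(\theta)$ be near $z^\circ$. Multiply $\rho_{ij}$ by $\exp(s)$ for all $i\in B$ and $j\notin B$, and renormalize the rows. A dot denotes the derivative at $s=0$. Then $\dot L=\gamma_B$. Lemma 5(b), with $u=H_U(\cdot,k)$, gives $\|\dot p\|\lesssim\delta_B$, with a constant independent of $w$ and $\eta$. In particular, $|\dot\psi_{m'}|\lesssim\delta_B$ for all $m'$.

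For $V\subseteq B$ and distinct $b,i\in V$, the number $e_V(b,i)$ is the $\nu_{V\setminus i}$-probability of the event $F$ that the forest leads $b$ out of $V$. Let $X$ count the points $a\in V\setminus i$ with $f(a)\notin B$. Then
$$\dot e_V(b,i)=\mathbb E[\mathbf 1_FX]-e_V(b,i)\,\mathbb EX,\qquad \mathbb EX\le\sum_{a\in V\setminus i}e_B(a,i)\le n\delta_B.$$
For $V=B$, the event $F$ implies $X\ge1$, so $\dot\psi_m\ge(1-n\delta_B)\delta_B$. For $m'<m$, we get $\dot\psi_{m'}\ge-n\delta_B\psi_{m'}$.

Fix $\eta$ small enough, and then a small enough neighborhood of $z^\circ$. In this neighborhood, $\dot\psi\ge\eta^m\delta_B/4$. Now
$$\gamma_B=\langle\nabla_pL-\mathbf 1+\nabla\psi,\ \dot p\rangle-\dot\psi,$$
and the vector in the inner product vanishes at $(w^\circ,p^\circ)$. So there is $c_3>0$ such that, for $(w,z)$ near $(w^\circ,z^\circ)$,
$$\gamma_{B_m}\le-c_3\,\delta_{B_m}\qquad(2\le m\le n-1).\tag{18}$$
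By (17) and (2), if $w$ is in a small open ball around $w^\circ$ and $\zeta$ is small, then (18) holds whenever $L>\sup_ZL-\zeta$. Remove $\mathcal E$ from this ball and take the cone generated by the rest. Scaling $w$ does not change the iterates, so we may assume that $w$ is in the ball.

**Step 3. The rate.** Consider a run whose log-likelihood eventually exceeds $\sup_ZL-\zeta$. It converges by Theorem 1, and $g\to0$ by Appendix C.3. By (18), every $B_m$ is a nest of the limit. In particular, $D_{B_2}\to0$, so the limiting parameter is improper. By Lemma 6(a), the children of $B_m$ are $B_{m-1}$ and $\{m\}$.

Write $\sigma_m$ and $\delta_m$ for $\sigma_{B_m}$ and $\delta_{B_m}$. Let $t_m(\ell)$ be the sum of $\sigma_m$ over the first $\ell$ iterations, which tends to infinity by Appendix C.3. For $m\ge2$, put $J_m=G_{B_m}(m)=D_{B_{m-1}}/D_{B_m}$. Since $G_{\{m\}}(m)=1/(1-\rho_{mm})$ is constant along the run, Lemma 7 gives
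$$J_m\asymp1/\delta_m,\qquad \sigma_{m-1}\asymp\sigma_m/J_m.$$
By (10), Lemma 5(b) and (18), for large $\ell$,
$$\Delta\log J_m=x_\ell+O(\Delta L),\qquad x_\ell=-\sigma_m\gamma_{B_m}+o(\sigma_m\delta_m)\asymp\sigma_m/J_m.$$
The errors $O(\Delta L)$ are summable. Removing them gives a sequence $\tilde J\asymp J_m$ with $\Delta\log\tilde J=x_\ell\to0$. Hence $\Delta\tilde J\asymp\sigma_m$, so $J_m\asymp t_m$.

It follows that $\sigma_{m-1}\asymp\sigma_m/t_m$. Summing over the iterations gives $t_{m-1}\asymp\log t_m$. Since $B_{n-1}^+=N$, we have $\sigma_{n-1}\asymp1$ and $t_{n-1}\asymp\ell$. Therefore, $t_2\asymp\log_{(n-3)}\ell$.

Finally, (5) and Lemma 5(c) give $\sum_{i\in B_2,\,j\notin B_2}C_i\rho_{ij}\lesssim1/\sigma_2$. By (6), the Cauchy–Schwarz inequality and (18),
$$\Delta L\gtrsim\sigma_2\gamma_{B_2}^2\gtrsim\sigma_2/t_2^2.$$
Summing from iteration $\ell$ onward, we obtain
$$\lim_{m\to\infty}L(\theta^m)-L(\theta^\ell)\gtrsim\frac1{t_2(\ell)}\asymp\frac1{\log_{(n-3)}\ell}.$$
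Every other run stays at least $\zeta$ below the supremum, which gives the last assertion. □
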